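# A Sharp Basin of Attraction for the Product Objective in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Jain and Dhillon proposed to solve noiseless mixed linear regression with $K$ components and Gaussian covariates by minimizing the product of the $K$ squared residuals. Their guarantee requires an initial error of at most $K^{-\Omega(K)}\Delta_{\min}$, where $\Delta_{\min}$ is the minimum separation of the true models. We determine how far this radius can be enlarged for the population objective. For every mixture, the objective is *one-point convex* within Euclidean distance $\Delta_{\min}/(5K)$ of the ground truth. For every large $K$, we construct an equally weighted mixture, with polynomially bounded ratios of distances, that has a *spurious local minimum* within distance $6\Delta_{\min}/K$. The worst-case radius is therefore $\Theta(\Delta_{\min}/K)$. If the error is measured model by model and the weights are equal, the same answer holds up to a factor $O(\log^2K)$. Convexity arguments cannot reach this radius, since the Hessian can be indefinite at distance $K^{-\Omega(K)}\Delta_{\min}$.

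## 1 Introduction

In mixed linear regression (MLR), each response comes from one of $K$ unknown linear models, and the labels are hidden. Zhong, Jain and Dhillon [12] recover the models by a tensor initialization followed by gradient descent on

$$f(w_1,\dots,w_K)=\sum_{i=1}^N\prod_{k=1}^K(y_i-\langle x_i,w_k\rangle)^2. \tag{1}$$

Their analysis is based on local strong convexity. It needs each initial model to lie within $c_m\Delta_{\min}$ of its target, where

$$c_m=O\big(p_{\min}(3K)^{-K}(\Delta_{\min}/\Delta_{\max})^{2K-2}\big). \tag{2}$$

Here $p_{\min}$ is the smallest mixing weight, and $\Delta_{\min},\Delta_{\max}$ are the extreme distances between true models. Their experiments suggest a much larger basin. On the other hand, (1) has degree $2K$, and its curvature can differ between components by a factor $K^{\Omega(K)}$. One might expect a steep component to pull a flat one away from its target.

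In this paper, we show that the exponentially small radius is necessary for convexity but not for convergence. The radius that convergence needs is of order $1/K$. All results concern the noiseless Gaussian model and, except for Corollary 1 and the remark in Sec. 4.1, the population version of (1). Our contributions are as follows.

**(1) A polynomial basin.** There is no spurious stationary point within Euclidean distance $\Delta_{\min}/(5K)$ of the truth, for any weights and any geometry (Theorem 1). In the model-by-model norm of [12], the radius (2) can be replaced by $c/(K(\log^2K+\log(1/p_{\min})))$ (Theorem 2). Projected gradient descent with resampling converges linearly in these regions (Corollary 1). Its guaranteed rate is still exponentially small in $K$.

**(2) Matching examples.** For all large $K$, an equally weighted mixture built from a regular polygon has a spurious local minimum within $6\Delta_{\min}/K$ of the truth (Theorem 3). It has $\Delta_{\max}/\Delta_{\min}\le2K^6$. The radius must shrink with $K$ even when $\Delta_{\max}/\Delta_{\min}\le4$: for large $K\equiv2\pmod4$, we give such an example at distance $O(\Delta_{\min}/\sqrt K)$ (Theorem 4).

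**(3) The limit of convexity.** A radius that guarantees a positive definite Hessian cannot be much larger than the square root of (2) (Theorem 5).

## 2 Related Work

**Local Convergence for MLR.** To our knowledge, (2) is the best published radius for the objective (1). Polynomial radii are known for other methods. In units of $\Delta_{\min}$, they are of order $\min\{K^{-2},p_{\min}\}$ for alternating minimization [11] and $p_{\min}/(Kp_{\max}\log K)$ for EM [7]. A logarithmic loss that fits one component at a time has radius of order $p_{\min}$ [8]. All three depend polynomially on the weights. Our Euclidean radius does not depend on the weights, and it is optimal for (1). Noiseless MLR can now be solved in polynomial time by other means [2], so our subject is the objective and not the complexity of the problem.

**Non-convex Landscapes.** One-point convexity is a standard substitute for convexity, for instance in phase retrieval [1]. Bad local optima of the Gaussian mixture likelihood were constructed in [5]. Our examples use most of the components to reweight the Gaussian design seen by the remaining two. The second example then exploits the known non-uniqueness of phase retrieval with $\pm1$ designs [6].

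**Products of Linear Forms.** We use an inequality of Malicet, Nourdin, Peccati and Poly [9], which refines Frenkel's Gaussian product inequality [4]. We also use the classical $L^2$ Bernstein–Markov inequality in Gauss space (see [3]). The use of a Bernstein inequality to keep hyperplanes away from a point appears in Ortega-Moreno's plank theorem [10]. The proof of Theorem 2 adds a comparison between the polynomials of different components.

## 3 The Basin of Attraction

As in [12], the samples are independent and generated by

$$z\sim\mathrm{multinomial}(p),\qquad x\sim\mathcal N(0,I_d),\qquad y=\langle x,w_z^*\rangle,$$

where $K\ge2$, the weights $p_k$ are positive and the vectors $w_k^*$ are distinct.

**Notation.** Write $w=(w_1,\dots,w_K)$, $\delta_k=w_k-w_k^*$ and $\delta=w-w^*$. We use the Euclidean norm $\|\delta\|$ on $\mathbb R^{Kd}$ and the norm $\|\delta\|_\infty=\max_k\|\delta_k\|$. For a function $P$ on $\mathbb R^d$, let $\|P\|_G^2=\mathbb E[P(x)^2]$. Define

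$$r_{jk}(x)=\langle x,w_j^*-w_k\rangle,\qquad P_j=\prod_{k=1}^Kr_{jk}.$$

The population objective is

$$F(w)=\mathbb E[f(w)]/N=\sum_{j=1}^Kp_j\|P_j\|_G^2 .$$

Set $\mu=p_{\min}\Delta_{\min}^{2K-2}/2$. The letters $c,C$ denote positive absolute constants.

### 3.1 One-Point Convexity

**Theorem 1 (Euclidean Basin).** *If $\|w-w^*\|\le\Delta_{\min}/(5K)$, then*

$$\langle\nabla F(w),w-w^*\rangle\ \ge\ F(w)\ \ge\ \mu\|w-w^*\|^2. \tag{3}$$

In particular, $w^*$ is the only stationary point in this ball. The proof compares the derivative of each term $\|P_j\|_G^2$ with the term itself, so the different sizes of the terms play no role. It is given in Appendix A.2.

In the norm $\|\cdot\|_\infty$, Theorem 1 only gives a radius of order $K^{-3/2}$. The next theorem recovers the missing factor $\sqrt K$ up to logarithms.

**Theorem 2 (Model-by-Model Basin).** *There is an absolute constant $c>0$ such that (3) holds whenever*

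$$\|w-w^*\|_\infty\le\frac{c\,\Delta_{\min}}{K\big(\log^2K+\log(1/p_{\min})\big)} .$$

To prove it, we must exclude the case where many inaccurate models have small residuals on the samples that dominate $\|P_j\|_G^2$. We show that if this happened, a small complex shift of the covariate would make another polynomial $P_k$ exponentially larger than $P_j$. A maximal inequality then shows that such samples contribute little to $F$. The details are in Appendix A.3.

### 3.2 Convergence of Gradient Descent

**Corollary 1 (Convergence with Resampling).** *Let $\mathcal C$ be a closed convex set that contains $w^*$ and lies in the region of Theorem 1 or of Theorem 2. Start at $w^{(0)}\in\mathcal C$ and iterate*

$$w^{(t+1)}=\mathrm{Proj}_{\mathcal C}\big(w^{(t)}-\eta g^{(t)}\big),$$

*where $g^{(t)}$ averages the gradients of the summands of (1) over at least $d$ fresh samples. Let $L^2=20K(4K-1)!!\,\Delta_{\max}^{4K-4}$ and $\eta=\mu/L^2$. Then*

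$$\mathbb E\|w^{(t)}-w^*\|^2\le(1-\mu^2/L^2)^t\,\|w^{(0)}-w^*\|^2 .$$

**Remark.** If $w^{(0)}$ is within half the stated radius, we can take $\mathcal C$ to be the ball of that half radius around $w^{(0)}$. With exact gradients and the ball of Theorem 1, no projection is needed, because the distance to $w^*$ decreases at every step.

## 4 Lower Bounds

### 4.1 Spurious Local Minima

We call a compact set $\mathcal B\subset\mathbb R^{Kd}$ a *trap* if

$$0<\min_{\mathcal B}F<\min_{\partial\mathcal B}F .$$

A trap contains a local minimizer that is not global. A continuous path along which $F$ does not increase cannot leave $\mathcal B$ if it starts close enough to that minimizer.

**Theorem 3 (Sharpness of the Radius).** *For every sufficiently large $K$ and every $d\ge2$, there is a mixture with $p_k=1/K$ and $\Delta_{\max}/\Delta_{\min}\le2K^6$ that has a trap $\mathcal B$ with*

$$\|w-w^*\|\le\frac{6\Delta_{\min}}K\quad\text{and}\quad\|w-w^*\|_\infty\le\frac{4\Delta_{\min}}K\qquad\text{for all }w\in\mathcal B .$$

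Thus the radius in Theorem 1 is optimal within a factor of $30$. For equal weights, the radius in Theorem 2 is optimal within a factor $O(\log^2K)$.

The construction uses the following observation. For polynomials of degree $2K$, a planar Gaussian design is equivalent to $K+1$ equally spaced directions. Each distant component can delete one of these directions. With $K-2$ distant components, the remaining two see only three directions, two of which are at angle $\pi/(K+1)$. The spurious solution matches the responses incorrectly across these two directions. See Appendix B.1.

The decay of the radius is not caused only by a large ratio $\Delta_{\max}/\Delta_{\min}$.

**Theorem 4 (A Well-Conditioned Example).** *For every sufficiently large $K\equiv2\pmod4$ and every $d\ge K$, there is a mixture with $p_k=1/K$ and $\Delta_{\max}/\Delta_{\min}\le4$ that has a trap within Euclidean distance $C\Delta_{\min}/\sqrt K$ of $w^*$.*

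The proof is in Appendix B.2. For bounded $\Delta_{\max}/\Delta_{\min}$, we leave the gap between $K^{-1}$ and $K^{-1/2}$ open.

**Remark.** The definition of a trap is stable under uniform approximation of $F$ on $\mathcal B$. Hence, for $d\ge K$, the true models can be perturbed to be linearly independent, as the tensor method of [12] requires. By the uniform law of large numbers, $\mathcal B$ is also a trap for the empirical objective (1), almost surely for all large $N$.

### 4.2 Failure of Local Convexity

**Theorem 5 (Indefinite Hessian).** *Let $d\ge K\ge3$, $\kappa\ge1$ and $p_1\le p_2$. Take $w_1^*=0$, $w_2^*=\kappa e_2$ and $w_k^*=e_k$ for $k\ge3$, so that $\Delta_{\min}=1$ and $\Delta_{\max}=\sqrt{\kappa^2+1}$. Then $\nabla^2F(w)$ has a negative eigenvalue at a point with*

$$\|w-w^*\|\le\sqrt{p_1/p_2}\;\frac{\kappa^{3-K}}{\sqrt{(2K-1)!!}} .$$

Each of the three factors in (2) has a counterpart in this bound. In particular, convexity can fail at distance $K^{-\Omega(K)}$ with equal weights and $\Delta_{\max}/\Delta_{\min}=\sqrt2$. The proof is in Appendix B.3.

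## References

[1] E. J. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inform. Theory*, 2015.

[2] Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[3] A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. arXiv:1808.01273.

[4] P. E. Frenkel. Pfaffians, hafnians and products of real linear functionals. *Math. Res. Lett.*, 2008.

[5] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In *NIPS*, 2016.

[6] F. Krahmer and Y.-K. Liu. Phase retrieval without small-ball probability assumptions. *IEEE Trans. Inform. Theory*, 2018.

[7] J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. In *AISTATS*, 2020.

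[8] Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. In *COLT*, 2018.

[9] D. Malicet, I. Nourdin, G. Peccati, and G. Poly. Squared chaotic random variables: new moment inequalities with applications. *J. Funct. Anal.*, 2016. arXiv:1503.02154.

[10] O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.*, 2021.

[11] X. Yi, C. Caramanis, and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.

[12] K. Zhong, P. Jain, and I. S. Dhillon. Mixed linear regression with multiple components. In *NIPS*, 2016.

# Appendix

## A Proofs of Local Convergence

### A.1 Some Lemmata

The proofs of Lemmas 1 and 3 are in Sec. A.5. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$ and define

$$P^{[T]}(x)=\sup\{|P(x+\zeta)|:\zeta\in\mathbb C^d,\ \|\zeta\|\le T\}.$$

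**Lemma 1.** *Let $P$ be a real polynomial of degree at most $m$, and let $v$ be a unit vector. Then*

*(a) $\|\langle x,v\rangle P\|_G\le2\sqrt{m+1}\,\|P\|_G$;*

*(b) $\|P^{[T]}\|_G\le e^{T\sqrt m}\|P\|_G$;*

*(c) $\|P\|_G^2\ge m!\,P(v)^2$ if $P$ is homogeneous of degree $m$.*

**Lemma 2** (Corollary 3.1 in [9]). *Let $P=\prod_{k=1}^m\ell_k$, where $\ell_k=\langle x,u_k\rangle$ and $u_k\ne0$. Then*

$$\sum_{k=1}^m\|u_k\|^2\,\|P/\ell_k\|_G^2\le m\|P\|_G^2,\qquad\text{and consequently}\qquad\|P\|_G\ge\prod_k\|u_k\| .$$

**Lemma 3.** *Let $P$ be as in Lemma 2 with $m\le K$. Let $P'=\prod_k\langle x,u_k'\rangle$, where $\|u_k'-u_k\|\le\epsilon\|u_k\|$ and $2K\epsilon<1$. Then*

$$(1-2K\epsilon)^K\le\|P'\|_G/\|P\|_G\le(1+2K\epsilon)^K .$$

### A.2 Proof of Theorem 1

Rescale so that $\Delta_{\min}=1$. The estimates (4) and (5) below use only $\|\delta\|_\infty\le1/(5K)$. Under this condition, $\|w_j^*-w_k\|\ge1-1/(5K)\ge0.9$ for $k\ne j$.

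By Lemma 2,

$$\|P_j\|_G^2\ge\|\delta_j\|^2\big(1-\tfrac1{5K}\big)^{2K-2}\ge\tfrac12\|\delta_j\|^2 .$$

This gives $F\ge\mu\|\delta\|^2$.

If $\delta_j=0$, then $P_j\equiv0$, and the $j$-th term contributes neither to $F$ nor to $\nabla F$. We omit such $j$ from the sums over $j$. Since $r_{jj}=-\langle x,\delta_j\rangle$, differentiating along $\delta$ gives

$$\langle\nabla F,\delta\rangle\ge2F-2\mathcal R,\qquad\mathcal R:=\sum_jp_j\sum_{k\ne j}\mathbb E\Big[P_j^2\,\frac{|\langle x,\delta_k\rangle|}{|r_{jk}|}\Big]. \tag{4}$$

It therefore suffices to show that $\mathcal R\le F/2$.

The polynomial $P_j/r_{jk}$ has degree $K-1$. For any $I\subset[K]$, Lemma 1(a), Cauchy–Schwarz and Lemma 2 give

$$\sum_{k\in I\setminus\{j\}}\Big\|\langle x,\delta_k\rangle\frac{P_j}{r_{jk}}\Big\|_G\le2\sqrt K\sum_{k\in I\setminus\{j\}}\|\delta_k\|\Big\|\frac{P_j}{r_{jk}}\Big\|_G\le\frac{20K}9\Big(\sum_{k\in I}\|\delta_k\|^2\Big)^{1/2}\|P_j\|_G. \tag{5}$$

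Take $I=[K]$ and apply Cauchy–Schwarz in (4). We obtain $\mathcal R\le\frac{20K}9\|\delta\|F\le\frac49F$. ∎

### A.3 Proof of Theorem 2

Again let $\Delta_{\min}=1$. Put

$$\lambda=\log(1/p_{\min})\ge\log K,\qquad\rho=\frac c{K(\log^2K+\lambda)},\qquad T_0=\frac\lambda{\sqrt K}.$$

We take $c$ small enough that $\rho\le1/(5K)$ and $6\sqrt K\rho\le T_0$. By Sec. A.2, it suffices to prove $\mathcal R\le F/2$ when $\|\delta\|_\infty\le\rho$.

Call $k$ *active* if $\|\delta_k\|\ge K^{-6}$. By (5), the inactive indices $k$ contribute at most $\frac{20}9K^{-9/2}F\le F/10$ to $\mathcal R$.

**Step 1. Removing exceptional covariates.** For each $j$, let $\mathcal E_j$ be the set of $x$ at which one of the following conditions fails:

(i) $|\langle x,\delta_k\rangle|\le6\sqrt K\rho$ for all $k$;

(ii) $P_k^{[T]}(x)\le e^{4T\sqrt K}|P_j(x)|$ for all $k\in[K]$ and all $T\ge T_0$.

Applying Lemma 1(a) $K$ times gives $\mathbb E[\langle x,v\rangle^{2K}P_j^2]\le(8K)^K\|P_j\|_G^2$ for every unit vector $v$. By Markov's inequality and a union bound,

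$$\mathbb E\big[P_j^2\mathbf 1\{\text{(i) fails}\}\big]\le K(8/36)^K\|P_j\|_G^2\le\|P_j\|_G^2/K .$$

If (ii) fails at $T$, choose $T_i=2^iT_0\in[T,2T]$. Then $|P_j(x)|\le e^{-2T_i\sqrt K}P_k^{[T_i]}(x)$ for some $k$. By Lemma 1(b),

$$\mathbb E\big[P_j^2\mathbf 1\{\text{(ii) fails}\}\big]\le\sum_{i\ge0}e^{-2T_i\sqrt K}\sum_k\|P_k\|_G^2\le\frac F{p_{\min}}\sum_{i\ge0}p_{\min}^{2^{i+1}}\le\frac{2F}K .$$

Hence $\sum_jp_j\|P_j\mathbf 1_{\mathcal E_j}\|_G^2\le3F/K$. By (5) and Cauchy–Schwarz, the sets $\mathcal E_j$ contribute to $\mathcal R$ at most

$$\tfrac{20}9K^{3/2}\rho\sum_jp_j\|P_j\mathbf 1_{\mathcal E_j}\|_G\|P_j\|_G\le4K\rho F .$$

**Step 2. Counting small residuals.** Fix $j$ and $x\notin\mathcal E_j$ with $P_j(x)\ne0$. Write $r_l=r_{jl}(x)$ for $l\in[K]$. Let $s\ge T_0$, and suppose that $|r_k|\le s$ for some active $k\ne j$. We claim that

$$n(s):=\#\{l:|r_l|\le s\}\le Cs\sqrt K\log K. \tag{6}$$

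Define

$$\beta=4s\sqrt K>1,\qquad v=\frac{w_j^*-w_k^*}{\|w_j^*-w_k^*\|^2},\qquad\sigma=\langle x,w_j^*-w_k^*\rangle .$$

Then $\|v\|\le1$, and (i) gives $|\sigma|\le2s$. Also define

$$b_l=\langle v,w_j^*-w_l\rangle,\qquad\theta_l=s|b_l|/|r_l| .$$

We first apply (ii) to $P_j$ itself. For $t\ge1$,

$$\prod_l(1+t^2\theta_l^2)=\frac{|P_j(x+\mathrm i\,stv)|^2}{P_j(x)^2}\le e^{2\beta t}.$$

So at most $3\beta t$ indices have $\theta_l\ge1/t$. With $B=\{l:\theta_l\ge1/4\}$, it follows that

$$|B|\le12\beta,\qquad\sum_{l\notin B}\theta_l\le\int_0^1\min\{K,3\beta/y\}\,dy\le1+3\beta\log K. \tag{7}$$

We next bound $P_k$ from below near $x$. Let $u_l=w_k^*-w_l$. Since $k$ is active, $\|u_l\|\ge K^{-6}$ for every $l$, including $l=k$. Let $v_1,\dots,v_D$, with $D\le K$, be an orthonormal basis of the span of the $u_l$. For independent $z_0,\dots,z_D$, uniform on the unit circle, set

$$\zeta=-\sigma v+4sz_0v+\frac s{\sqrt K}\sum_{i=1}^Dz_iv_i .$$

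Then $\|\zeta\|\le7s$. Since $\langle x,u_l\rangle=r_l-\sigma$ and $\langle v,u_l\rangle=b_l-1$, the factors of $P_k(x+\zeta)$ are

$$\langle x+\zeta,u_l\rangle=(r_l-\sigma b_l)+4s(b_l-1)z_0+\frac s{\sqrt K}\sum_iz_i\langle v_i,u_l\rangle .$$

Jensen's formula states that $\mathbb E\log|a+bz|=\log\max\{|a|,|b|\}$. Applied one variable at a time, it shows that the mean log-modulus of an affine form is at least the log-modulus of each of its coefficients, including the constant one. Summing over $l$ gives

$$P_k^{[7s]}(x)\ge\prod_l\pi_l,\qquad\pi_l:=\max\big\{|r_l-\sigma b_l|,\ 4s|b_l-1|,\ s\|u_l\|/K\big\}.$$

We compare $\pi_l$ with $|r_l|$ as follows.

- If $l\notin B$, then $\pi_l\ge(1-2\theta_l)|r_l|\ge e^{-4\theta_l}|r_l|$.
- If $l\notin B$ and $|r_l|\le s$, then $|b_l|\le1/4$, so $\pi_l\ge3s\ge3|r_l|$.
- If $l\in B$, then $|r_l|\le4s|b_l|\le4s(1+\|u_l\|)\le8K^6s\|u_l\|$, so $\pi_l\ge|r_l|/(8K^7)$.

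Now apply (ii) to $P_k$ with $T=7s$:

$$e^{7\beta}\ge\frac{P_k^{[7s]}(x)}{|P_j(x)|}\ge3^{\,n(s)-|B|}\exp\Big(-4\sum_{l\notin B}\theta_l\Big)(8K^7)^{-|B|}.$$

Together with (7), this proves (6).

**Step 3. Summation.** Outside $\mathcal E_j$, we have $|\langle x,\delta_k\rangle|\le6\sqrt K\rho$. We split the active indices $k\ne j$ according to the size of $|r_{jk}|$.

If $|r_{jk}|\le T_0$, then $1/|r_{jk}|\le T_0/r_{jk}^2$. By Lemma 2, these terms contribute to $\mathcal R$ at most

$$6\sqrt K\rho\cdot T_0\cdot\frac K{0.81}F\le8K\rho\lambda F .$$

The terms with $|r_{jk}|>\sqrt K$ satisfy $\sum_k1/|r_{jk}|\le\sqrt K$. The remaining terms lie in $O(\log K)$ ranges $(s/2,s]$ with $s=2^iT_0$. By (6), each range contributes at most $C\sqrt K\log K$ to $\sum_k1/|r_{jk}|$.

Collecting all contributions,

$$\mathcal R\le F/10+CK\rho(\log^2K+\lambda)F ,$$

which is at most $F/2$ when $c$ is small enough. ∎

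### A.4 Proof of Corollary 1

Let $g=(g_1,\dots,g_K)$ be the gradient of one summand of (1) at $w\in\mathcal C$. For a sample from component $j$ and a unit vector $e$,

$$\langle g_k,e\rangle=-2\langle x,e\rangle\,r_{jk}\prod_{l\ne k}r_{jl}^2 .$$

Of the $2K-1$ residual factors, one has standard deviation $\|\delta_j\|$. The others have standard deviation at most $(1+\frac1{5K})\Delta_{\max}$. Hölder's inequality gives

$$\mathbb E\langle g_k,e\rangle^2\le V\|\delta\|^2,\qquad V:=10(4K-1)!!\,\Delta_{\max}^{4K-4}.$$

Hence $\|\nabla F\|^2\le KV\|\delta\|^2$ and $\mathbb E\|g\|^2\le dKV\|\delta\|^2$. An average of at least $d$ independent copies of $g$ therefore has second moment at most $2KV\|\delta\|^2=L^2\|\delta\|^2$.

Projection onto $\mathcal C$ does not increase the distance to $w^*$. By (3), each step multiplies the expected squared error by at most $1-2\eta\mu+\eta^2L^2=1-\mu^2/L^2$. ∎

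### A.5 Proofs of the Lemmata

*Proof of Lemma 1.* Rotate so that $v=e_1$, and let $h_k$ be the orthonormal Hermite polynomials.

Part (a) follows from $th_k(t)=\sqrt{k+1}\,h_{k+1}(t)+\sqrt k\,h_{k-1}(t)$.

For (b), the Hermite expansion gives $\mathbb E\|\nabla P\|^2\le m\|P\|_G^2$. Iterating, $\mathbb E\|\nabla^kP\|_F^2\le m^k\|P\|_G^2$. Taylor's formula gives $P^{[T]}(x)\le\sum_kT^k\|\nabla^kP(x)\|_F/k!$, and we take norms.

For (c), integration by parts gives $\mathbb E[P\,h_m(x_1)]=\sqrt{m!}\,P(e_1)$, and we apply Cauchy–Schwarz. ∎

*Proof of Lemma 3.* Replace the factors one at a time. When replacing $u_k$, let $Q$ be the product of the other current factors. Lemmas 1(a) and 2 give

$$\|Q\langle x,u_k'-u_k\rangle\|_G\le2\sqrt K\,\epsilon\|u_k\|\|Q\|_G\le2K\epsilon\,\|Q\langle x,u_k\rangle\|_G .$$

So each replacement multiplies the norm by a number in $[1-2K\epsilon,1+2K\epsilon]$. ∎

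## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

All asymptotics are as $K\to\infty$, uniformly in $d$.

**Step 1. The mixture.** Let

$$n=K+1,\qquad h=\frac\pi{2n},\qquad\tau=\tan h,\qquad R=K^6 .$$

In the plane of the first two coordinates, write $\xi(\theta)=(\cos\theta,\sin\theta)$. For $l=0,\dots,n-1$, define

$$\theta_l=(2l-1)h,\qquad\xi_l=\xi(\theta_l),\qquad q_l=2R\sin(\pi l/n)\,\xi(\theta_l+\pi/2).$$

In complex notation, $q_l=Re^{-\mathrm ih}(e^{2\pi\mathrm il/n}-1)$. So the $q_l$ are the vertices of a regular $n$-gon of circumradius $R$, with $q_0=0$ and $q_l\perp\xi_l$. Distinct vertices are at distance between $4R/n$ and $2R$.

Let $m=\lceil n/2\rceil$ and $J=\{0,1,m\}$. The true models are

$$w_1^*=(3\tau,1),\qquad w_2^*=-w_1^*,$$

together with the $K-2$ *anchors* $q_l$, $l\notin J$. All weights are $1/K$. Then $\Delta_{\min}=2\sqrt{1+9\tau^2}$ and $\Delta_{\max}\le2R+2$.

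We write $\hat q_l$ for the estimate of $q_l$. We parametrize the first two estimates by $z=(a_1,a_2,b_1,b_2,\gamma_1,\gamma_2)$, with $\gamma_k\in\mathbb R^{d-2}$:

$$w_1=(\tau a_1,\ 1+\tau b_1,\ \tau\sqrt{2K}\,\gamma_1),\qquad w_2=(\tau a_2,\ -1+\tau b_2,\ \tau\sqrt{2K}\,\gamma_2).$$

The ground truth has $(a_1,a_2)=(3,-3)$ and all other coordinates zero.

**Step 2. Reduction to three directions.** Define

$$\omega(x)=\prod_{l\notin J}\langle x,q_l\rangle^2,\qquad H(x)=\sum_{j=1,2}r_{j1}(x)^2r_{j2}(x)^2,\qquad\bar F(z)=\mathbb E[\omega H].$$

Write $x=\varrho\,\xi(\theta)+g$, where $\varrho^2\sim\chi_2^2$, $\theta$ is uniform, and $g$ is standard Gaussian in the other $d-2$ coordinates. Then

$$\omega(x)H(x)=\varrho^{2K}\,\omega(\xi(\theta))\,H(\xi(\theta)+g/\varrho).$$

After averaging over $g$, this is a $\pi$-periodic trigonometric polynomial in $\theta$ of degree at most $2K<2n$. Its mean therefore equals its average over the $n$ nodes $\theta_l$. Since $\omega(\xi_l)=0$ for $l\notin J$ and $\mathbb E\varrho^{2K}=2^KK!$,

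$$\bar F=\frac{2^KK!}n\sum_{i\in J}\omega(\xi_i)\,\mathbb E\,H\big(\xi_i+\tilde g/\sqrt{2K}\big). \tag{8}$$

Here $\tilde g=\sqrt{2K}\,g/\varrho$, with the law of $\varrho$ reweighted by $\varrho^{2K}$. The vector $\tilde g$ is rotation invariant. Its second moments are those of $g$, and its fourth moments are $K/(K-1)$ times those of $g$.

Let $\Pi=\prod_{l\notin J}\|q_l\|$. The identity $\prod_{l=1}^{n-1}\sin(\pi l/n)=n2^{-K}$ gives

$$\omega(\xi_i)=\frac{\Pi^2n^24^{-K}}{\prod_{l\in J\setminus\{i\}}\sin^2(\theta_i-\theta_l)},\qquad i\in J .$$

We have $\theta_0=-h$, $\theta_1=h$ and $\theta_m\in\{\pi/2,\pi/2-h\}$. So the denominator is $(4+o(1))\tau^2$ for $i=0,1$, and $1+o(1)$ for $i=m$.

**Step 3. The limiting objective.** Set

$$c_K=2^KK!\,4^{-K}\Pi^2n\tau^2/4,\qquad\Phi_K=\bar F/c_K .$$

The polynomial $\Phi_K$ has degree at most four. It depends on $\gamma_1,\gamma_2$ only through their Gram matrix, with coefficients that do not depend on $d$. We may therefore take $d=4$ in this step.

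Let $Z_k=\langle\tilde g,\gamma_k\rangle$. We evaluate $H$ at the three points in (8), up to errors whose coefficients tend to zero.

- At $\xi_1=(1,\tau)\cos h$, the true responses are $\pm4\tau\cos h$, and
$$H/\tau^4\approx\sum_{y=\pm4}(y-a_1-Z_1-1)^2(y-a_2-Z_2+1)^2 .$$
- At $\xi_0=(1,-\tau)\cos h$, the true responses are $\pm2\tau\cos h$, and
$$H/\tau^4\approx\sum_{y=\pm2}(y-a_1-Z_1+1)^2(y-a_2-Z_2-1)^2 .$$
- At $\xi_m=(O(\tau),1+O(\tau^2))$,
$$H/\tau^2\approx4(b_1+Z_1)^2+4(b_2+Z_2)^2 .$$

Thus $\Phi_K$ converges coefficientwise to

$$\Phi(z)=\mathbb E\,\phi\big(a_1+\langle g,\gamma_1\rangle,\,a_2+\langle g,\gamma_2\rangle\big)+16\sum_{k=1,2}(b_k^2+\|\gamma_k\|^2),$$

where

$$\phi(a_1,a_2)=\sum_{y=\pm4}(y-a_1-1)^2(y-a_2+1)^2+\sum_{y=\pm2}(y-a_1+1)^2(y-a_2-1)^2 .$$

Substituting $a_1=t-\alpha$ and $a_2=t+\alpha$ gives

$$\phi=4(\alpha+3)^2\big((\alpha-3)^2+4\big)+(232-8\alpha^2)t^2+4t^4 .$$

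At $t=0$, we have $\partial_\alpha\phi=16(\alpha+3)(\alpha-1)(\alpha-2)$. So $(\alpha,t)=(2,0)$ is stationary, with value $500$ and Hessian $\mathrm{diag}(80,400)$.

Let $z_\infty$ have $(a_1,a_2)=(-2,2)$ and all other coordinates zero. It is a stationary point of $\Phi$. The Hessian of $\Phi$ at $z_\infty$ is block diagonal, with blocks $\nabla^2\phi$, $32I$ and $\nabla^2\phi\otimes I+32I$. Hence it is positive definite.

For large $K$, the polynomial $\Phi_K$ is therefore uniformly strongly convex on a fixed ball around $z_\infty$. It has a unique minimizer $z_K$ in that ball, with $z_K\to z_\infty$ and $\Phi_K(z_K)\to500$. Uniqueness and the symmetry $(\gamma_1,\gamma_2)\mapsto(-\gamma_1,-\gamma_2)$ force the $\gamma$-coordinates of $z_K$ to vanish. Consequently, in every dimension $d\ge2$,

$$\Phi_K(z)\ge\Phi_K(z_K)+cK^{-2}\qquad\text{when }\|z-z_K\|=1/K. \tag{9}$$

**Step 4. The anchors.** Define

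$$\mathcal B=\big\{\|z-z_K\|\le1/K,\ \ \|\hat q_l-q_l\|\le K^{-2}\text{ for all }l\notin J\big\}.$$

For $j=1,2$, the anchor factors of $P_j$ have coefficient vectors $w_j^*-\hat q_l$. On $\mathcal B$, these differ from $-q_l$ by a relative error $O(n/R)=O(K^{-5})$. By Lemma 3,

$$\|P_1\|_G^2+\|P_2\|_G^2=\big(1+O(K^{-3})\big)\,c_K\Phi_K(z). \tag{10}$$

Now consider the residual product $P_{(l)}$ of the anchor $q_l$. Apart from $\langle x,q_l-\hat q_l\rangle$, its factors are within relative error $O(K^{-5})$ of the factors of

$$Q_l=\langle x,q_l\rangle^2\prod_{i\notin J,\ i\ne l}\langle x,q_l-q_i\rangle .$$

Lemmas 2 and 3 give

$$\|P_{(l)}\|_G^2\ge\frac{\|\hat q_l-q_l\|^2}{2K}\,\|Q_l\|_G^2 .$$

Let $\Pi_l$ be the product of the lengths of the $K-1$ coefficient vectors of $Q_l$. These vectors are planar, and the mean of $\log\cos^2\theta$ is $-\log4$. Jensen's inequality therefore gives

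$$\|Q_l\|_G^2\ge2^{K-1}(K-1)!\,4^{-(K-1)}\,\Pi_l^2 .$$

The product of the distances from a vertex of the polygon to all other vertices is the same for every vertex. Since $\|q_m\|\ge R$,

$$\frac{\Pi_l}\Pi=\frac{\|q_l\|\,\|q_1\|\,\|q_m\|}{\|q_l-q_1\|\,\|q_l-q_m\|}\ge\frac{4R}{n^2}.$$

As $n\tau^2=\Theta(1/K)$, we get $\|Q_l\|_G^2\ge cK^8c_K$. Hence

$$\|P_{(l)}\|_G^2\ge cK^3c_K\qquad\text{when }\|\hat q_l-q_l\|=K^{-2}. \tag{11}$$

**Step 5. The trap.** At the center of $\mathcal B$, the anchor terms vanish. By (10), $KF/c_K=\Phi_K(z_K)+O(K^{-3})$ there. On $\partial\mathcal B$, equations (9)–(11) give

$$KF/c_K\ge\Phi_K(z_K)+cK^{-2}-O(K^{-3}).$$

Also, (10) shows that $F>0$ on $\mathcal B$. So $\mathcal B$ is a trap for large $K$.

Finally, on $\mathcal B$ we have $\|w_k-w_k^*\|=(5+o(1))\tau$ for $k=1,2$, and the anchors have total error at most $K^{-3/2}=o(\tau)$. Since $\tau/\Delta_{\min}=(\pi/4+o(1))/K$, the distance bounds follow from $5\pi/4<4$ and $5\sqrt2\,\pi/4<6$. ∎

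### B.2 Proof of Theorem 4

**Step 1. The mixture.** Write $K=4m+2$ and $M=2\sqrt m$. Let $A$ be a large absolute constant, chosen in Step 3, and let $m$ be large in terms of $A$. Put

$$\lambda_1=1+A/M,\qquad\lambda_2=1-A/M,\qquad w_1^*=-w_2^*=\lambda_1e_1+\lambda_2e_2,\qquad a=\lambda_1e_1-\lambda_2e_2 .$$

The $4m$ anchors are $a\pm5e_l$ for $3\le l\le m+2$, and $-a\pm5e_l$ for $m+3\le l\le2m+2$. All weights are $1/K$. Then $\Delta_{\min}=2\sqrt2+o(1)$ and $\Delta_{\max}=10$.

**Step 2. The reweighted design.** For $j=1,2$, let $\omega_j(x)=\prod_q\langle x,w_j^*-q\rangle^2$, where $q$ ranges over the anchors. Pairing the two anchors that use $e_l$, we get

$$\omega_j(x)=\prod_{l=3}^{2m+2}\big(4\lambda_i^2x_i^2-25x_l^2\big)^2,$$

where the index $i=i(j,l)$ takes each of the values $1,2$ exactly $m$ times. So $W=\mathbb E\omega_j$ does not depend on $j$. Let $\nu_j$ be the Gaussian law reweighted by $\omega_j/W$.

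Under $\nu_j$, the coordinates $x_1,x_2$ are independent and symmetric. The density of $x_i$ is proportional to $\psi(\lambda_it)^me^{-t^2/2}$, where

$$\psi(y)=16y^4-200y^2+1875 .$$

For $|y|\ge4$, we have $16y^4(1-13/y^2)\le\psi(y)\le16y^4$. For $|y|\le4$, we have $\psi(y)\le6000$. It follows that, for a standard Gaussian $g$,

$$\mathbb E\,\psi(\lambda_ig)^m=\Theta\big((16\lambda_i^4)^m(4m-1)!!\big).$$

It also follows that the law of $|x_i|$ is at most a constant times the $\chi_{4m+1}$ law, apart from a superexponentially small mass on $\lambda_i|x_i|\le4$. Using $\lambda_1\lambda_2\le1$ and $((4m-1)!!)^2\le(4m)!$, we obtain

$$\mathbb E_{\nu_j}(|x_i|-M)^4\le C,\qquad W\le C\,4^K(K-2)!. \tag{12}$$

Given $x_1,x_2$, the other coordinates are independent and symmetric. Their second and fourth moments lie between positive absolute constants. Indeed, for $3\le l\le2m+2$, each such moment is a ratio of two fixed positive definite quadratic forms in $(4\lambda_i^2x_i^2,25)$. The remaining coordinates are standard Gaussian.

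**Step 3. A barrier for the pair.** With $\gamma_k\perp e_1,e_2$, write

$$(-1)^{k-1}w_k=\Big(1+\frac{\beta_k}{M^2}\Big)(e_1+e_2)+\frac{\alpha_k}M(e_1-e_2)+\frac{\gamma_k}M,\qquad k=1,2 .$$

The ground truth is $\alpha_k=A$, $\beta_k=0$, $\gamma_k=0$. Let $\mathcal B$ be the set where

$$|\alpha_k+A|\le A/2,\qquad\beta_k^2+\|\gamma_k\|^2\le A^4\qquad(k=1,2),$$

and where every anchor is estimated within $K^{-3}$. This set lies within $O(A^2/\sqrt K)$ of $w^*$. Moreover, $F>0$ on $\mathcal B$, since no estimate equals $w_1^*$.

Put $Y=|x_1|-|x_2|$ and $Z_k=\langle x,\gamma_k\rangle$. By (12), $\mathbb E_{\nu_j}Y^4\le C$. By symmetry, we may condition on $x_1>0$. Then each sign of $x_2$ has probability $1/2$, independently of $Y,Z_1,Z_2$. On $\mathcal B$, the following hold up to errors $O_A(1/M)$ in $L^4(\nu_1)$.

- If $x_2>0$, then $Mr_{11}\approx(A-\alpha_1)Y-2\beta_1-Z_1$ and $r_{12}/M\approx4$.
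- If $x_2<0$, then $r_{11}\approx2(A-\alpha_1)$ and $r_{12}\approx2(A+\alpha_2+Y)$.

Lemma 3 lets us replace the estimated anchors by the true ones at relative cost $O(1/K)$. Therefore

$$\frac{\|P_1\|_G^2}W=8\,\mathbb E_{\nu_1}\big[(A-\alpha_1)Y-2\beta_1-Z_1\big]^2+8(A-\alpha_1)^2\,\mathbb E_{\nu_1}\big[A+\alpha_2+Y\big]^2+o(1).$$

The same formula holds for $P_2$ with the indices exchanged.

At the center of $\mathcal B$, this gives $KF/W\le CA^2$. Now let $A$ be large. If $|\alpha_2+A|=A/2$, the second term is at least $cA^4$. If $\beta_1^2+\|\gamma_1\|^2=A^4$, the first term is at least $cA^4$, because $\mathbb E_{\nu_1}(2\beta_1+Z_1)^2\ge cA^4$ while $(A-\alpha_1)Y$ has $L^2$ norm $O(A)$. The formula for $P_2$ handles the other two faces. We fix $A$ so large that $cA^4>2CA^2$.

**Step 4. The anchors.** Suppose that the estimate of an anchor $q=\pm a+5v$, where $v=\pm e_l$, has error exactly $K^{-3}$. On $\mathcal B$, each of the other $K-1$ estimates $w_i$ satisfies $\langle v,q-w_i\rangle\ge4$. By Lemmas 2 and 1(c), the residual product of this anchor has squared norm at least

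$$K^{-7}\,16^{K-1}(K-1)! .$$

By (12), the ratio of this quantity to $W$ tends to infinity. So $F$ is larger everywhere on $\partial\mathcal B$ than at the center, and $\mathcal B$ is a trap. ∎

### B.3 Proof of Theorem 5

Set $w_1=ae_2$, $w_2=(\kappa+b)e_2$ and $w_k=w_k^*$ for $k\ge3$. Then $P_k\equiv0$ for $k\ge3$, and

$$F=3p_1a^2(\kappa+b)^2+p_2\Gamma\,b^2(\kappa-a)^2,$$

where

$$\Gamma=\mathbb E\big[x_2^4(\kappa^2x_2^2+1)^{K-2}\big]\ge\kappa^{2K-4}(2K-1)!! .$$

At $a=0$, the Hessian in $(a,b)$ has determinant

$$12p_2\Gamma\kappa^2\big(p_1(\kappa+b)^2-p_2\Gamma b^2\big).$$

Take $b=-\kappa\sqrt{p_1/(p_2\Gamma)}$, which lies in $(-\kappa,0)$. Then $p_2\Gamma b^2=p_1\kappa^2>p_1(\kappa+b)^2$, so the determinant is negative. This point is at distance $|b|$ from $w^*$, and the lower bound on $\Gamma$ gives the stated estimate. ∎
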